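# The Cost of Finding Certificates for Reverse Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition method proves a lower bound for a reverse convex program of rank $m$ by collecting linear inequalities from convex subproblems. We ask how many subproblems are needed to find such a proof when one with $N$ inequalities and margin $\varepsilon$ exists. Only subproblems are counted. For large $m$, $\varepsilon\le m^{-4}$ and $1/\varepsilon\le N\le\varepsilon^{-m}$, the answer is $\exp\Theta\big(\sqrt{m\ln N\ln(1/\varepsilon)}\big)$. The upper bound is attained by a deterministic algorithm that does not know $N$, and the lower bound also holds for randomized algorithms. For fixed $m\ge2$ the same algorithm needs $O(N^{(\lfloor m/2\rfloor+1)/2}\ln(2/\varepsilon))$ subproblems. This is linear in $N$ for $m\le3$, and the exponent $3/2$ is optimal for $m=5$.

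## 1. Introduction

The object of this paper is the reverse convex program

$$\min\{\langle c,x\rangle\mid x\in D,\ \varphi(g(x))\le1\}\tag{P}$$

in the form studied by Tuy and Nghia [14]. Here $D\subset R^n$ is compact and convex, $g:D\to R^m$ is continuous, and $\varphi$ is quasiconcave on a convex set $Y\supset g(D)$. We call $m$ the *rank*. For some $p\le m$, put

$$K=\{y\in R^m_+\mid y_i=0,\ i>p\},\qquad K^*=\{t\in R^m\mid t_i\ge0,\ i\le p\}.$$

We assume:

**(A1)** $Y+K\subset Y$, and $\varphi(y+v)\ge\varphi(y)$ for $y\in Y$, $v\in K$.

**(A2)** $g_1,\dots,g_p$ are convex and $g_{p+1},\dots,g_m$ are affine.

**(A3)** $g(D)$ lies in the Euclidean unit ball $B$.

The last assumption only fixes the units. Examples of the nonconvex constraint are:

(1) a multiplicative constraint $\prod_i g_i(x)\le1$ with positive convex factors;

(2) a reverse convex constraint that depends on a few linear forms;

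(3) a rank constraint on a positive semidefinite matrix, written as an upper bound on the sum of its smallest eigenvalues.

Decomposition methods solve (P) through convex subproblems with objectives $\langle t,g(x)\rangle$, $t\in K^*$. Each subproblem yields a linear inequality for $g(x)$. A lower bound on the optimal value is established once these inequalities are incompatible with $\varphi(g(x))\le1$. We call such a family of inequalities a *certificate*.

The polyhedral annexation algorithm of [14] comes with a convergence theorem and with experiments. Worst-case bounds for low rank problems are available from approximation schemes such as [9] and from packing arguments such as [13]. Even the best polyhedral approximation of a ball has order $\varepsilon^{-(m-1)/2}$ facets (see [7] for the upper bound). Such bounds say nothing about instances that have a short certificate. The natural question for a decomposition method is whether it can find a certificate quickly whenever a short one exists.

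Several earlier results are close to this question. Daskalakis, Diakonikolas and Yannakakis [6] compared the chord algorithm with the best choice of subproblems, for the approximation of a plane convex curve. Clarkson [5] and Brönnimann and Goodrich [3] found nearly smallest polytopes nested between two explicitly given ones. Eisenbrand et al. [8] studied the factor within which containment can be tested by polynomially many oracle calls.

We answer the question up to a constant factor in the exponent. Let $Q(m,N,\varepsilon)$ be the number of subproblems needed, in the worst case, when a certificate of size $N$ and margin $\varepsilon$ exists. For large $m$, $\varepsilon\le m^{-4}$ and $1/\varepsilon\le N\le\varepsilon^{-m}$, we prove

$$\ln Q(m,N,\varepsilon)=\Theta\Big(\sqrt{m\,\ln N\,\ln(1/\varepsilon)}\Big).$$

On a logarithmic scale, the cost of the search is thus the geometric mean of the size of the certificate and the size of a full grid. If $N$ and $1/\varepsilon$ are polynomial in $m$, then $\exp O(\sqrt m\ln m)$ subproblems suffice, whereas polyhedral annexation can need nearly $2^m$. For fixed rank, the dependence on $N$ is linear when $m\le3$ and necessarily superlinear when $m\ge5$. These results count subproblems only, and they concern the proof of a bound rather than the search for a better feasible point.

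The reweighting in our algorithm comes from [3, 5]. An exponent of the same shape, obtained by conditioning on a few random examples, occurs in the work of Patel and Vempala [12] on learning polyhedra from samples. Proposition 3 rests on a weighted form of an incidence bound of Chan and Har-Peled [4]. The lower bound turns slabs into halfspaces by squaring, as Afshani [1] did for range searching. The new ingredients are the use of deep cuts, which lets every subproblem make progress even when its inequality fails, and the matching construction for example (3).

Sec. 2 defines certificates and the model. Sec. 3 shows how to select a subproblem, and Sec. 4 gives the algorithm and its analysis. Sec. 5 constructs hard instances, and Sec. 6 combines the bounds.

## 2. Basic Subproblem and Certificates

Fix a level $\gamma$, for instance the incumbent value minus a tolerance, and fix $0<\varepsilon\le1$. Put

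$$D_\gamma=\{x\in D\mid\langle c,x\rangle\le\gamma\},\qquad Z=\{y\in Y\cap B\mid\varphi(y)\le1\}.$$

We assume $D_\gamma\ne\emptyset$. For $t\in K^*$, the problem

$$\min\{\langle t,g(x)\rangle\mid x\in D_\gamma\}\tag{SP$_t$}$$

is convex by (A2). An algorithm knows $Y,\varphi,K$ and $\varepsilon$. It learns about $D,c,g$ only by choosing $t$ and receiving a minimizer $x$ of (SP$_t$) together with $g(x)$. It must do one of the following:

(a) declare that (P) has no feasible solution in $D_\gamma$;

(b) produce $x\in D_\gamma$ with $\operatorname{dist}(g(x)+K,Z)<\varepsilon$.

If $\varphi$ is $\lambda$-Lipschitz, then (b) and (A1) give $\varphi(g(x))\le1+\lambda\varepsilon$. So this is the test of transcending the incumbent from [14], with a feasibility tolerance.

A *cut* is an affine function $u(y)=\langle t,y\rangle+\tau$ with slope $t\in K^*\cap B$. We identify it with $(t,\tau)\in R^{m+1}$. It is *valid* if $u(g(x))\ge0$ on $D_\gamma$. One subproblem decides whether a cut is valid.

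**Definition.** An *$\varepsilon$-certificate of size $N$* is a family of valid cuts $u_1,\dots,u_N$ such that $\min_iu_i(z)\le-\varepsilon$ for every $z\in Z$.

The margin means that the proof survives errors smaller than $\varepsilon$ in the subproblem values. If an $\varepsilon$-certificate exists, then (a) is true. Moreover (b) is impossible, because valid cuts are nonnegative on $g(x)+K$ and are 1-Lipschitz.

We define $Q(m,N,\varepsilon)$ as the least $Q$ such that, for all data $Y,\varphi,K$ in $R^m$, some randomized algorithm has these two properties:

- on every instance it gives a wrong answer with probability at most $1/3$;
- on every instance with an $\varepsilon$-certificate of size at most $N$, it answers correctly within $Q$ subproblems with probability at least $2/3$.

This number is nondecreasing in $N$ and in $1/\varepsilon$. It is also nondecreasing in $m$, as one sees by adding unused coordinates.

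We now discretize. Put $\eta=\varepsilon/4$. Let $Z_0\subset Z$ be an $\eta$-net of $Z$ with at most $(1+2/\eta)^m$ points. Take an $(\eta/4)$-net of $K^*\cap B$ with at most $(1+8/\eta)^m$ points. Let $T$ consist of the cuts whose slope is in this net and whose constant term is a multiple of $\eta/2$ in $[-1,2]$. We call these cuts *candidates*. Both $\ln|T|$ and $\ln|Z_0|$ are $O(m\ln(2/\varepsilon))$.

For $z\in Z_0$ put

$$T_z=\{v\in T\mid v(z)\le-3\eta\}.$$

A cut $u$ *covers* $z\in Z_0$ if $u(z)\le-2\eta$. Valid cuts that together cover $Z_0$ form an $\eta$-certificate.

**Proposition 1.**

(i) *If an $\varepsilon$-certificate of size $N$ exists, then some set of at most $N$ valid candidates meets every $T_z$.*

(ii) *Let $F\subset B$ be finite, and let $z\in Z_0$ satisfy $\operatorname{dist}(z,\operatorname{conv}F+K)\ge\varepsilon$. Then some member of $T_z$ is nonnegative on $F$.*

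*Proof.* Let $u=(t,\tau)$ be a cut with $|\tau|\le1$. Move $t$ to a nearest net point, and replace $\tau$ by a multiple of $\eta/2$ in $[\tau+\eta/4,\tau+3\eta/4]$. This gives $v\in T$ with $u\le v\le u+\eta$ on $B$.

For (i), a valid cut has $\tau\ge-1$, and a cut with $\tau>1$ is positive on $B$ and can be dropped. Round the remaining cuts of the certificate.

For (ii) with $F\neq\emptyset$, separation gives a unit vector $t\in K^*$ such that the cut with $\tau=-\min_{y\in F}\langle t,y\rangle$ has $u(z)\le-\varepsilon$. Round this cut. If $F=\emptyset$, round the cut $(0,-1)$. ■

## 3. Choice of the Next Subproblem

Let $\mu$ be a probability measure on $T$ with rational values. Let $\nu$ be the uniform measure on a nonempty set $U\subset Z_0$. For $u\in\operatorname{conv}T$ define

$$\operatorname{depth}(u)=\min_{y\in R^m:\ u(y)<0}\ \mu\{v\in T\mid v(y)<0\},\qquad \operatorname{cov}(u)=\nu\{z\mid u\text{ covers }z\},$$

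where an empty minimum equals 1. The *merit* of $u$ is the smaller of these two numbers.

A cut of merit $\delta$ is useful whatever its subproblem reveals. If it is valid, it covers a fraction $\delta$ of $U$. If it is not, the minimizer refutes candidates of total mass at least $\delta$.

The centerpoint theorem [11] says that a finitely supported probability measure in $R^{m+1}$ has a point in the convex hull of its support such that every closed halfspace containing this point has mass at least $1/(m+2)$. Apply it to $\mu$ conditioned on a subset, and to the halfspaces $\{v\mid v(y)\le u(y)\}$. We obtain:

$$\text{if }T'\subset T\text{ and }\mu(T')>0,\text{ then some }u\in\operatorname{conv}T'\text{ has depth at least }\frac{\mu(T')}{m+2}.\tag{3.1}$$

In the next two propositions we assume, for some $0<\rho\le1/2$, that

$$\mu(T_z)\ge\rho\qquad\forall z\in U.\tag{3.2}$$

**Proposition 2.** *Under (3.2), some $u\in\operatorname{conv}T$ has merit at least*

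$$\frac{\rho}{2(m+2)}\exp\Big(-\sqrt{m\ln(34/\varepsilon)\,\ln(1/\rho)}\Big).$$

*Proof.* Fix an integer $j\ge1$. Let $\Delta$ be the set of cuts in $\operatorname{conv}T$ of depth at least $\delta=\rho^j/(2(m+2))$. It is defined by the inequalities $u(y)\ge0$ for all $y$ with $\mu\{v\mid v(y)<0\}<\delta$, so it is compact.

Cover $B$ by $J\le(1+4/\eta)^m\le(17/\varepsilon)^m$ closed balls of radius $\eta/2$. For each ball that contains the slope of a member of $\Delta$, choose such a member with least constant term, and call it a *representative*. Every $u\in\Delta$ then has a representative $u'$ with $u'\le u+\eta$ on $B$.

Draw $z_1,\dots,z_j$ independently from $\nu$. By Jensen's inequality and (3.2),

$$\mathbb E\,\mu(T_{z_1}\cap\dots\cap T_{z_j})=\sum_{v\in T}\mu(v)\,\nu\{z\mid v\in T_z\}^j\ge\rho^j .$$

Hence, with probability at least $\rho^j/2$, the intersection has mass at least $\rho^j/2$. In that event (3.1) gives $u\in\Delta$ with $u(z_i)\le-3\eta$ for all $i$, and its representative covers all the $z_i$. Summing over the representatives, we get

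$$\sum_{u'}\operatorname{cov}(u')^j\ge\rho^j/2 .$$

So some representative has $\operatorname{cov}(u')\ge\rho(2J)^{-1/j}$.

Put $s=\sqrt{\ln(2J)\ln(1/\rho)}$ and $j=\lceil s/\ln(1/\rho)\rceil$. Then $\rho^j\ge\rho e^{-s}$ and $(2J)^{1/j}\le e^s$. Since $2J\le(34/\varepsilon)^m$, the result follows. ■

For fixed rank there is a bound that does not involve $\varepsilon$. Put $\ell=\lfloor m/2\rfloor$. We use Matoušek's shallow cutting lemma [10]: given $h$ nonvertical hyperplanes in $R^m$ and $0<\alpha\le1$, the points lying above at most $2\alpha h$ of them can be covered by $O_m(\alpha^{-\ell})$ simplices, each crossed by at most $\alpha h/2$ of the hyperplanes.

Taking perturbed copies extends the lemma to rational probability weights. Call the mass of the hyperplanes below a point its *degree*. We need this consequence:

**(S)** A finite set of points of degree at most $2\alpha$, none lying on a hyperplane, splits into $O_m(\alpha^{-\ell})$ groups with the following property. For each group, the hyperplanes that are below some but not all of its points have mass at most $\alpha/2$.

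By duality, (S) also holds with the roles of points and hyperplanes exchanged.

**Proposition 3.** *Let $m\ge2$. Under (3.2), some $u\in\operatorname{conv}T$ has merit at least $c_m\rho^{(\ell+1)/2}$, where $c_m>0$ depends only on $m$.*

*Proof.* Write $\gtrsim$ for inequalities up to positive factors depending on $m$. By (3.1), it suffices to find $T'\subset T$ and $U'\subset U$, both of mass $\gtrsim\rho^{(\ell+1)/2}$, with $T'\subset T_z$ for all $z\in U'$.

Regard $v\in T$ as the halfspace $\{y\mid v(y)\le-3\eta\}$. Without changing its intersection with $U$, we may assume that it is bounded by a nonvertical hyperplane missing $U$. After a reflection if necessary, at least half of the points of $U$ lie in upper halfspaces of total mass at least $\rho/2$. Replace the lower halfspaces by upper ones that miss $U$.

For some $i\ge0$ and $\alpha=2^i\rho/2$, the points of degree in $[\alpha,2\alpha)$ have mass at least $2^{-i}/4=\rho/(8\alpha)$. If $\ell=1$, apply (S) to these points. Some group has mass $\gtrsim\rho$, and the hyperplanes below all its points have mass at least $\alpha/2$. This settles the case $\ell=1$.

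If $\ell\ge2$, apply (S) to the same points with $\sqrt\alpha$ in place of $\alpha$. Some group $U_1$ has

$$\nu(U_1)\gtrsim(\rho/\alpha)\,\alpha^{\ell/2}.$$

Let $T_1$ be the set of hyperplanes below some point of $U_1$. Then $\mu(T_1)\le2\alpha+\sqrt\alpha/2\le3\sqrt\alpha$. Put $\sigma=\alpha/\mu(T_1)$, so that $\sigma\ge\sqrt\alpha/3$.

Condition the two measures on $T_1$ and $U_1$. The degree of a hyperplane is now the mass of the points above it, and the average degree is at least $\sigma$. Degrees below $\sigma/2$ contribute at most $\sigma/2$ to this average. So for some $i\ge0$ and $\beta=2^i\sigma/2$, the hyperplanes of degree in $[\beta,2\beta)$ contribute at least $2^{-i}\sigma/4$. Their conditional mass is therefore at least $\sigma^2/(16\beta^2)$.

The dual form of (S) gives a group $T'$ of these hyperplanes with conditional mass $\gtrsim\sigma^2\beta^{\ell-2}\gtrsim\sigma^\ell$. The set $U'$ of points of $U_1$ above all of them has conditional mass at least $\beta/2\gtrsim\sigma$. In the original measures,

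$$\mu(T')\gtrsim\alpha\sigma^{\ell-1}\gtrsim\alpha^{(\ell+1)/2},\qquad \nu(U')\gtrsim\rho\,\alpha^{(\ell-1)/2}.$$

Both are $\gtrsim\rho^{(\ell+1)/2}$, because $\alpha\ge\rho/2$. ■

## 4. Algorithm and Complexity

The algorithm keeps a set $U$ of uncovered points, a set $F$ of observed values of $g$, and a guess $\hat N$ for the size of a certificate. A candidate is *alive* if it is nonnegative on $F$.

Candidates carry weights, and those that are not alive have weight 0. We write $W$ for the total weight and $\mu$ for the normalized weights. To *start a phase* means to give weight 1 to every live candidate and to set a counter $d$ to 0.

**Algorithm**

*Step 0.* Set $U=Z_0$, $F=\emptyset$, $\hat N=1$, and start a phase.

*Step 1.* If $U=\emptyset$, stop with answer (a). If some $z\in U$ has $\operatorname{dist}(z,\operatorname{conv}F+K)<\varepsilon$, stop with answer (b), taking for $x$ the corresponding convex combination of minimizers.

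*Step 2.* If $W<2^{d/\hat N}$, double $\hat N$, start a phase, and repeat Step 2. Otherwise, if some $z\in U$ has $\mu(T_z)<1/(2\hat N)$, double the weights in $T_z$, increase $d$ by 1, and repeat Step 2.

*Step 3.* Choose $u=(t,\tau)\in\operatorname{conv}T$ of largest merit. Solve (SP$_t$), obtaining $x$.

*Step 4.* If $u(g(x))\ge0$ (a *success*), record $u$ and delete from $U$ the points it covers. Otherwise (a *failure*), add $g(x)$ to $F$ and set to 0 the weights of the candidates that are negative at $g(x)$. Return to Step 1.

**Theorem 1.** *Under (A1)–(A3), the Algorithm stops with a correct answer. If an $\varepsilon$-certificate of size $N\ge1$ exists, the Algorithm produces an $(\varepsilon/4)$-certificate after at most*

$$C\,m^2N\ln(2/\varepsilon)\,\exp\sqrt{m\ln(34/\varepsilon)\,\ln(4N)}\tag{4.1}$$

*subproblems, where $C$ is an absolute constant. For $m\ge2$, the number of subproblems is also at most*

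$$C_m\,N^{(\lfloor m/2\rfloor+1)/2}\ln(2/\varepsilon),\tag{4.2}$$

*where $C_m$ depends only on $m$.*

*Proof.* Answer (a) is correct because the recorded cuts are valid and cover $Z_0$. For answer (b), let $x=\sum\lambda_ix^i$. By (A2), $\sum\lambda_ig(x^i)\in g(x)+K$, so this answer is correct too. Whenever Step 2 is entered, Proposition 1(ii) shows that each $T_z$, $z\in U$, contains a live candidate. In particular $W>0$.

*The length of a phase.* Let $\Psi=\ln W-(d/\hat N)\ln2$. A phase starts with $\Psi\le\ln|T|$ and ends as soon as Step 2 finds $\Psi<0$. Doubling the weights in $T_z$ raises $\ln W$ by less than $1/(2\hat N)$, so it lowers $\Psi$ by more than $1/(6\hat N)$. Hence a phase contains finitely many doublings.

In Step 3, (3.2) holds with $\rho=1/(2\hat N)$. Let $\delta(\hat N)$ be the lower bound on the merit given by Proposition 2, or by Proposition 3. A failure multiplies $W$ by at most $1-\delta(\hat N)$. So a phase contains at most $1+\ln|T|/\delta(\hat N)$ failures. A success multiplies $|U|$ by at most $1-\delta(\hat N)$.

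*The last phase.* Suppose that at most $\hat N$ candidates stay alive throughout a phase and together meet every $T_z$, $z\in U$. After $d$ doublings, one of them has been doubled at least $d/\hat N$ times. Thus $W\ge2^{d/\hat N}$, and $\hat N$ is not increased.

*Finiteness.* Each subproblem removes a point of $U$ or a live candidate, so there are finitely many subproblems. After the last one, the live candidates no longer change. By the preceding paragraph, $\hat N$ then stays bounded. Step 2 therefore cannot repeat forever, and the Algorithm stops.

*The count.* Let an $\varepsilon$-certificate of size $N$ exist. Then (b) is impossible. Valid candidates always stay alive, so Proposition 1(i) shows that $\hat N$ never exceeds the least power of two $N'\ge N$. Note that $N'<2N$.

For either choice of $\delta$, the quantity $1/(\hat N\delta(\hat N))$ is nondecreasing in $\hat N$. So the sum of $1/\delta(\hat N)$ over all phases is at most $2/\delta(N')$. The total number of failures and successes is therefore

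$$O\big((1+\ln|T|+\ln|Z_0|)/\delta(N')\big)=O\big(m\ln(2/\varepsilon)/\delta(N')\big).$$

Propositions 2 and 3, with $\rho=1/(2N')>1/(4N)$, give (4.1) and (4.2). ■

*Remark 1.* The proof does not use quasiconcavity, and it applies to any set $Z\subset B$. Apart from the subproblems and the final convex combination, the work does not depend on $n$. It is, however, at least exponential in $m$ as described, and we make no claim about running time.

*Remark 2.* Polyhedral annexation satisfies no bound like (4.1). Let $g(x)=x$, $K=\{0\}$, $\varphi(y)=2-\|y\|^2$, $s=1-1/(4m)$ and $D=[-s/\sqrt m,s/\sqrt m]^m$. The $2m$ facets of $D$ form a certificate of margin $1/(4m^{3/2})$, so (4.1) is $\exp O(\sqrt m\ln m)$.

The algorithm of [14] starts from a simplex in $B$ and annexes at most one point of $B$ per subproblem. It reports infeasibility only when its polytope contains $D$. For each vertex $v$ of $D$, this polytope needs a vertex in the cap $\{y\in B\mid\langle y,v\rangle\ge s^2\}$. These caps are disjoint, because $s^2>1-1/m$. So at least $2^m-m-1$ subproblems are solved.

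## 5. The Case of a Matrix Rank Constraint

Let $k\ge3$, $1\le r\le k/2$ and $0<\omega\le1/9$. Let $V$ be the affine space of symmetric $k\times k$ matrices of trace 1, with the Frobenius inner product. Its dimension is $m=k(k+1)/2-1$.

We take $D\subset V$, $c=0$, $\gamma=0$, $K=\{0\}$ and $Y=R^m$. We put $g(M)=(M-I/k)/2$, written in orthonormal coordinates. The function $\varphi$ is defined by

$$\varphi(g(M))=1+\min_\Pi\langle\Pi,M\rangle,$$

where $\Pi$ runs over the orthogonal projectors of rank $k-r$. The minimum is the sum of the $k-r$ smallest eigenvalues of $M$, so $\varphi$ is concave. For $M\succeq0$, the constraint $\varphi(g(M))\le1$ says exactly that $\operatorname{rank}M\le r$.

Put

$$\varepsilon=\frac{\omega}{4k},\qquad \rho=\frac{(\omega/4)^{r^2/2}}{60},\qquad N=\Big\lceil\frac{C_0m}{\rho}\ln\frac1\rho\Big\rceil,\qquad \delta=(4\omega)^{kr/4},\tag{5.1}$$

where $C_0$ is an absolute constant fixed below. Throughout this section, $X$ and $G$ denote independent $k\times r$ matrices with independent standard normal entries. Define

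$$u_X(M)=\frac{\langle XX^T,M\rangle}{\|X\|^2}-\frac\omega k,\qquad M_G=\frac{GG^T}{\|G\|^2}.$$

The functions $u_X$ will provide a hidden certificate, and $M_G$ a hidden feasible point.

We need two Gaussian estimates. First, for $A\succeq0$, Markov's inequality gives

$$\Pr\{\langle A-I,XX^T\rangle\le0\}\le\mathbb E\,e^{-\langle A-I,XX^T\rangle/4}=2^{kr/2}\det(I+A)^{-r/2}.\tag{5.2}$$

Second, a quadratic form in centered Gaussian variables is at most its mean with probability at least $1/60$. To see this, write the centered form as $\xi=\sum a_i(\zeta_i^2-1)$ with independent standard normal $\zeta_i$. We may assume that $\xi\neq0$. Then

$$\mathbb E\xi^4=12\Big(\sum a_i^2\Big)^2+48\sum a_i^4\le15(\mathbb E\xi^2)^2.$$

The inequalities of Cauchy–Schwarz and Hölder now give

$$\Pr\{\xi\le0\}\ge\frac{(\mathbb E|\xi|)^2}{4\,\mathbb E\xi^2}\ge\frac{(\mathbb E\xi^2)^2}{4\,\mathbb E\xi^4}\ge\frac1{60}.$$

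**Proposition 4.** *Let $X_1,\dots,X_N$ be independent copies of $X$. If $C_0$ is large enough, then with probability at least $0.99$ every $M\in V$ with $\varphi(g(M))\le1$ satisfies $\min_iu_{X_i}(M)\le-\omega/(2k)$.*

*Proof.* Fix such an $M$, and choose $\Pi$ with $\langle\Pi,M\rangle\le0$. Put $\beta=\omega/4$ and $\Sigma=\beta I+(1-\beta)\Pi$. Then $\langle\Sigma,M\rangle\le\beta$ and $\operatorname{tr}\Sigma\ge k/2$. Hence

$$\Big\langle\Sigma,\ M-\frac{\omega}{2k}I\Big\rangle\le0.$$

Suppose for a moment that the columns of $X$ have covariance $\Sigma$. The form $\langle XX^T,M-\frac\omega{2k}I\rangle$ then has nonpositive mean, so it is nonpositive with probability at least $1/60$.

Since $\Sigma\preceq I$, the density of this law with respect to the standard one is at most $(\det\Sigma)^{-r/2}=\beta^{-r^2/2}$. Under the standard law, therefore,

$$\Pr\{u_X(M)\le-\omega/(2k)\}\ge\rho.$$

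As $M$ varies, these events are halfspaces for the point $XX^T/\|X\|^2\in V$. They form a class of VC dimension at most $m+1$. By the $\varepsilon$-net theorem [2], a sample of size $O((m/\rho)\ln(1/\rho))$ meets, with probability at least $0.99$, every member of such a class that has measure at least $\rho$. ■

As a function of $y=g(M)$, the function $u_X/2$ has slope of norm at most 1. So in the event of Proposition 4, the functions $u_{X_i}/2$ form an $\varepsilon$-certificate for any $D$ on which they are nonnegative.

Next we construct the set that conceals them. Call $A\succeq0$ *admissible* if $\det(I+A)\ge\omega^{-k/2}$. The inequality of arithmetic and geometric means then gives $\operatorname{tr}A\ge k(\omega^{-1/2}-1)\ge2k$. Let $E_0\subset V$ be the closure of the set of matrices

$$M(A)=\frac\omega kI+(1-\omega)\frac{A-I}{\operatorname{tr}(A-I)},\qquad A\text{ admissible}.$$

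**Proposition 5.** *The set $E_0$ is compact and convex, contains $I/k$ in its interior relative to $V$, and satisfies $g(E_0)\subset B$. Moreover:*

(i) *every $M\in E_0$ satisfies $\Pr\{u_X(M)<0\}\le\delta$;*

(ii) *every affine function $u$ on $V$ that is nonnegative on $E_0$ satisfies $\Pr\{u(M_G)<0\}\le\delta$.*

*Proof.* The admissible matrices form a convex set, because $\ln\det$ is concave. The map $A\mapsto M(A)$ is linear-fractional with positive denominator, so $E_0$ is convex. Also

$$\|M(A)-I/k\|=(1-\omega)\frac{\|A-(\operatorname{tr}A/k)I\|}{\operatorname{tr}A-k}\le\frac{\operatorname{tr}A}{\operatorname{tr}A-k}\le2.$$

Taking large multiples of positive definite matrices for $A$ shows that $E_0$ contains every $M\in V$ with $M\succeq(\omega/k)I$. This proves the first assertions.

(i) We have $u_X(M(A))<0$ exactly when $\langle A-I,XX^T\rangle<0$. By (5.2), this has probability at most $2^{kr/2}\omega^{kr/4}=\delta$. The bound passes to the closure by Fatou's lemma.

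(ii) Every affine function on $V$ can be written as $u(M)=\langle S,M-(\omega/k)I\rangle$ with $S$ symmetric. Nonnegativity on $E_0$ forces $S\succeq0$. We may assume $S\ne0$ and scale so that $\operatorname{tr}S=k$.

Put $A=(S+\omega I)^{-1}$. Then $\langle S,A-I\rangle<0$. If $A$ were admissible, $u$ would be negative at $M(A)\in E_0$. Hence $\det A<\det(I+A)<\omega^{-k/2}$, and so

$$\det(I+S/\omega)=\frac{\omega^{-k}}{\det A}>\omega^{-k/2}.$$

Finally, $u(M_G)<0$ means $\langle S/\omega-I,GG^T\rangle<0$. By (5.2), this has probability at most $\delta$. ■

**Theorem 2.** *With the parameters (5.1), the number $Q=Q(m,N,\varepsilon)$ satisfies*

$$(Q+N)(1+\pi N)\,\delta\ge0.3,\tag{5.3}$$

*where $\pi=\sqrt\omega$ if $r=1$, and $\pi=1$ otherwise. The bound holds for the function $\varphi$ above, even if each subproblem may minimize an arbitrary finite convex function of $g(x)$ over $D$.*

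*Proof.* Write $u_i=u_{X_i}$, with the $X_i$ independent of $G$. Consider the two random instances

$$D^0=\{M\in E_0\mid u_i(M)\ge0,\ i=1,\dots,N\},\qquad D^1=\operatorname{conv}(D^0\cup\{M_G\}).$$

Both satisfy (A1)–(A3). For $D^0$, a subproblem returns the lexicographically least minimizer. For $D^1$, it returns the answer for $D^0$ whenever that point is still optimal, and some minimizer otherwise.

By Proposition 4, the algorithm declares (a) on $D^0$ within $Q$ subproblems with probability at least $0.99\cdot2/3=0.66$. The point $M_G$ is feasible for $D^1$, so there it declares (a) with probability at most $1/3$. Use the same random choices in both runs. Then

$$\Pr\{\text{the runs differ within the first }Q\text{ subproblems}\}\ge0.3.\tag{5.4}$$

We bound this probability from above. Fix the random choices of the algorithm, and simulate its first $Q$ subproblems on $D^0$ while keeping a set $R$ of *revealed* indices, initially empty. Given an objective $f$, compute its lexicographically least minimizer $M$ over

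$$E_R=\{M'\in E_0\mid u_i(M')\ge0,\ i\in R\}.$$

Call $M$ a *trial point*. If some $u_i(M)<0$, add the least such $i$ to $R$ and recompute. Otherwise return $M$, which is the correct answer for $D^0$. There are at most $Q+N$ trial points in all.

Fix $i$, and run the simulation with $u_i$ deleted. Its trial points lie in $E_0$ and are independent of $X_i$. If $u_i$ is nonnegative at all of them, the two simulations coincide and $i$ is never revealed. By Proposition 5(i), the final set $R$ therefore satisfies

$$\mathbb E|R|\le N(Q+N)\delta.\tag{5.5}$$

Consider a returned point $M$, with the set $R$ current at that time. By optimality, $f$ has a subgradient $t$ at $M$ such that $a(M')=\langle t,M'-M\rangle$ is nonnegative on $E_R$. If $a(M_G)\ge0$, then $M$ is also optimal on $D^1$.

The point $I/k\in E_0$ satisfies all the inequalities $u_i\ge0$ strictly. Lagrange duality therefore gives

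$$a=u+\sum_{i\in R}\lambda_iu_i,\qquad \lambda_i\ge0,\quad u\ge0\text{ on }E_0 .$$

So the runs can differ only if one of these at most $Q$ functions $u$, or one of the revealed $u_i$, is negative at $M_G$.

The simulation is independent of $G$. Each $u$ is negative at $M_G$ with probability at most $\delta$, by Proposition 5(ii). Each $u_i$ is negative there with conditional probability at most $\pi$. This needs proof only for $r=1$. In that case the event says that a fixed coordinate of a uniform unit vector in $R^k$ has modulus below $\sqrt{\omega/k}$, and for $k\ge3$ this coordinate has density at most $\sqrt k/2$.

By (5.5), the probability in (5.4) is at most $Q\delta+\pi N(Q+N)\delta$. This gives (5.3). ■

## 6. The Optimal Number of Subproblems

**Theorem 3.** *There are absolute constants $m_0$ and $c_1,C_1>0$ such that, whenever $m\ge m_0$, $\varepsilon\le m^{-4}$ and $1/\varepsilon\le N\le\varepsilon^{-m}$,*

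$$c_1\le\frac{\ln Q(m,N,\varepsilon)}{\sqrt{m\,\ln N\,\ln(1/\varepsilon)}}\le C_1 .$$

*Put $L=\ln(1/\varepsilon)$. If $m$, $L/\ln m$, $\ln N/L$ and $mL/\ln N$ all tend to infinity, then the ratio lies between $1/2-o(1)$ and $1+o(1)$.*

*Proof.* Put $\Lambda=\ln N$. By (4.1),

$$\ln Q\le\sqrt{m(L+\ln34)(\Lambda+\ln4)}+\Lambda+O(\ln m+\ln L).$$

Since $L\le\Lambda\le mL$, this gives both upper bounds.

For the lower bounds, take the largest $k$ with $k(k+1)/2-1\le m$. Then $k=\sqrt{2m}+O(1)$. Put $\omega=4k\varepsilon$, and let $N_r$ and $\delta_r$ be the values in (5.1). Since $\ln m\le L/4$, for large $m$ we have $\omega\le1/9$ and

$$\ln N_r\le\tfrac12r^2L+\ln m+\ln(r^2L)+O(1)\le r^2L,\tag{6.1}$$

$$\ln(1/\delta_r)=\tfrac14kr\big(L-\ln(16k)\big)\ge\tfrac3{16}krL.\tag{6.2}$$

If $1\le r\le k/2$ and $N_r\le N$, then Theorem 2 and monotonicity give

$$Q\ge\frac{0.15}{N_r\delta_r}-N_r.\tag{6.3}$$

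Choose $r=\min\{\lfloor\sqrt{\Lambda/L}\rfloor,\lfloor k/20\rfloor\}$. Then $r\ge1$ and $r\ge\sqrt{\Lambda/L}/40$. By (6.1), $N_r\le N$ and $\ln N_r\le krL/20$. For large $m$, (6.2) and (6.3) yield

$$\ln Q\ge krL/10\ge\sqrt{m\Lambda L}/400.$$

In the limiting regime, fix $0<\theta<1$ and take $r=\lfloor\theta\sqrt{2\Lambda/L}\rfloor$ instead. Then $r\to\infty$ and $r=o(k)$. The first inequality in (6.1) gives $N_r\le N$ eventually. By (6.2), $\ln(1/\delta_r)=(\theta/2+o(1))\sqrt{m\Lambda L}$, while $\ln N_r\le\Lambda=o(\sqrt{m\Lambda L})$. Apply (6.3) and let $\theta\to1$. ■

For example, if $N=1/\varepsilon=m^4$, the optimal number of subproblems is $\exp\Theta(\sqrt m\ln m)$.

**Theorem 4.** *Fix $k\ge3$ and $m\ge k(k+1)/2-1$. For all sufficiently large $N$ and all $\varepsilon\le N^{-2}$,*

$$\frac{c_k\,N^{k/2}}{(\ln N)^{k/2+1}}\le Q(m,N,\varepsilon)\le C_mN^{(\lfloor m/2\rfloor+1)/2}\ln(2/\varepsilon),$$

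*where $c_k>0$ depends only on $k$. In particular, $Q(5,N,N^{-2})=N^{3/2+o(1)}$.*

*Proof.* The upper bound is (4.2). For the lower bound, apply Theorem 2 with $r=1$ and $\omega=(b\ln N/N)^2$, where $b$ is a large constant depending on $k$.

For large $N$, the size $N_1$ in (5.1) is at most $N$, and the margin $\omega/(4k)$ is at least $N^{-2}$. Moreover $\pi N_1=O_k(\ln N)$, and $1/\delta$ has order $(N/\ln N)^{k/2}$. The claim follows from (5.3) and monotonicity, the additive term $N_1$ being negligible because $k/2>1$. The case $k=3$ gives $m=5$. ■

*Remark 3.* Two gaps remain. The limiting constant in Theorem 3 is determined only within a factor of 2. When $1/\varepsilon$ is superpolynomial in $N$, the best exponent of $N$ for fixed rank, allowing a factor polylogarithmic in $1/\varepsilon$, is not determined here for $m=4$ or $m\ge6$. For large $m$, Theorem 4 places it between about $\sqrt{m/2}$ and $m/4$.
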